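# Fixed point algorithm for Schatten p-quasi-norm regularization: larger extrapolation, and long steps for small regularization under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Peng proved whole sequence convergence and convergence rates for the fixed point algorithm with extrapolation applied to $\theta(X)+\lambda\|X\|_p^p$, where $0<p<1$ and $\theta$ is convex with $L$-Lipschitz gradient. They assume the Kurdyka-Łojasiewicz (KŁ) property, a step size $\mu<1/L$, and a bound on the extrapolation coefficients that is always below $1/2$. We obtain the same conclusions, for the same algorithm and with no stronger KŁ assumption, on larger parameter ranges. First, for every such loss, every $\lambda>0$ and every $\mu<1/L$, we enlarge the extrapolation bound. The new bound exceeds $1/2$ when $\mu L\le1/5$, which is impossible for general nonconvex penalties. Secondly, if the loss satisfies a rank-preserving error bound and $\lambda$ is sufficiently small, we allow step sizes beyond $1/L$. For least squares with any linear map, almost every observation and a constant coefficient $\beta<1/3$, the iterates converge for all sufficiently small $\lambda$ whenever $\mu L<2(1+\beta)/(1+2\beta)$. This threshold is sharp, and neither the smallness of $\lambda$ nor the error bound can be omitted.

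**Keywords.** Schatten p-quasi-norm, fixed point algorithm with extrapolation, long step size, whole sequence convergence, error bound

**AMS subject classification.** 90C26, 90C30, 65K05

## 1 Introduction

A standard nonconvex model for recovering a low-rank matrix is

$$\min_{X\in\mathbb R^{m\times n}} f_\lambda(X):=\theta(X)+\lambda\|X\|_p^p,\qquad \|X\|_p^p=\sum_i\sigma_i(X)^p, \tag{1.1}$$

where $0<p<1$ and $\lambda>0$. Throughout, $\theta$ is convex, is bounded below, and has an $L$-Lipschitz gradient. The principal example is the least squares loss

$$\theta(X)=\tfrac12\|\mathcal A(X)-b\|^2,\qquad \mathcal A:\mathbb R^{m\times n}\to\mathbb R^d\ \text{linear},\quad L\ge\|\mathcal A\|^2. \tag{1.2}$$

Let $H_\tau$ be the proximal map of $\tau\|\cdot\|_p^p$. Building on [12], Zhang and Peng [18] studied the fixed point algorithm with extrapolation (FPe)

$$Y^k=X^k+\beta_k(X^k-X^{k-1}),\qquad X^{k+1}\in H_{\lambda\mu}\big(Y^k-\mu\nabla\theta(Y^k)\big). \tag{1.3}$$

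Their main results [18, Theorems 3.6 and 3.7] give finite length and convergence rates under the KŁ property, provided that for some $\alpha\in(0,1)$

$$\mu L<1,\qquad \beta_k\le\sqrt{\frac{\alpha(1-\alpha)(1-\mu L)}{1-(1-\alpha)\mu L}}. \tag{1.4}$$

With $\omega=\sqrt{1-\mu L}$, the maximum of this bound over $\alpha$ is $\omega/(1+\omega)<1/2$. The experiments in [18] use $\mu L=1.9$ and $\beta_k=0.01$, which violate (1.4).

Step sizes up to $2/L$ are classical for the nuclear norm [11]. For convex penalties and constant $\beta$, Lorenz and Pock [10, Theorem 2] allow $\mu L<2(1-3\beta)/(1-\beta)^2$. Steps beyond $1/L$ are also available for weakly convex penalties [4] and for losses with a concave part [9]. Neither case covers (1.1), whose loss is convex and whose proximal map is discontinuous. The restriction of inertia to values below $1/2$ is likewise familiar for general nonconvex penalties [7].

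Other methods for (1.1) change the iteration. They include proximal linearization [17] and the SVD-free method of [15], which uses backtracking or explicit steps below $1/\|\mathcal A\|^2$. The reweighted method of [16] allows coefficients up to $1$, but it steps from $(X^k+Y^k)/2$ with a step size below $1/(2L)$.

We leave (1.3) unchanged, with no line search or restart. Our contributions are the following.

(i) For every $\lambda>0$ and $\mu L<1$, the conclusions of [18] hold for all $\beta_k\in[0,\bar\beta]$ if $(1+\omega)\bar\beta^2-\omega\bar\beta<\omega^3/(4+20\omega)$. This range strictly contains (1.4) for every step size. For (1.2), every $\bar\beta<1/2$ is also admissible (Theorem 3.3).

(ii) Suppose that $\theta$ satisfies the error bound of Definition 3.5, that $\beta_k\equiv\beta<1/3$, and that $\lambda$ is sufficiently small. Then the same conclusions hold on the whole Lorenz-Pock range, and for (1.2) whenever $\mu L<2(1+\beta)/(1+2\beta)$ (Theorem 3.9). The bound on $\lambda$ is uniform over bounded sets of initial points, but it is not explicit.

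(iii) The error bound holds for strongly convex losses. For (1.2) it holds for every $\mathcal A$ and almost every $b$, and also for $b=\mathcal A(M)$ with any fixed $M$ and almost every $\mathcal A$ (Proposition 3.10).

(iv) The least squares threshold in (ii) is sharp, and (ii) fails without the smallness of $\lambda$ or without the error bound (Section 4).

Section 2 proves three inequalities for the thresholding operator. Section 3 contains the convergence analysis, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\partial$ for the limiting subdifferential. Put $g=\|\cdot\|_p^p$, $\nu=\min\{m,n\}$ and

$$\tau=\lambda\mu,\qquad s=\mu L,\qquad J=[2\tau(1-p)]^{1/(2-p)},\qquad c_p=\frac{2-p}{2(1-p)}>1 .$$

For $K\ge2$, let $\mathcal G_K$ be the set of matrices whose nonzero singular values are all at least $KJ$.

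**Lemma 2.1** [12] *A number $x$ minimizes $\tau|\cdot|^p+\frac12(\cdot-z)^2$ if and only if $(z,x)$ belongs to*

$$\Gamma=\{(z,0):|z|\le c_pJ\}\cup\{(x+\tau p|x|^{p-1}\operatorname{sgn}x,\ x):|x|\ge J\}.$$

*If $Z=\sum_i z_iu_iv_i^\top$ is a singular value decomposition (SVD), $(z_i,x_i)\in\Gamma$ and $X=\sum_i x_iu_iv_i^\top$, then $X\in H_\tau(Z)$.*

We call such a pair $(Z,X)$ a *thresholding pair*. On $\Gamma$ we have $|z-x|\le c_pJ$ and $\tau|x|^p\le c_pJ|x|$. On the branches $|x|\ge J$,

$$|z-x|=(c_p-1)J\Big(\frac J{|x|}\Big)^{1-p},\qquad \frac{dz}{dx}=1-\frac p2\Big(\frac J{|x|}\Big)^{2-p}\in\Big[\frac12,1\Big]. \tag{2.1}$$

The next lemma is the classical device behind Klein's trace inequality [13], adapted to rectangular matrices.

**Lemma 2.2** *Suppose $Z,X$ have a simultaneous SVD, and so do $Z',X'$. There is a finitely supported measure $\pi$ of mass $(m+n)/2$ on quadruples $(z,x,z',x')$ with the following properties.*

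*(i) Each $(z,x)$ in the support is $(0,0)$ or, up to a common sign, a pair of corresponding singular values of $(Z,X)$. The same holds for $(z',x')$ and $(Z',X')$.*

*(ii) Every inner product among $Z,X,Z',X'$ is the integral of the corresponding product of scalars. Moreover $g(X)=\int|x|^p\,d\pi$ and $\operatorname{rank}X=\pi\{x\ne0\}$, and likewise for $X'$.*

*Proof* For a matrix $A$ put $\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, so that $\operatorname{tr}(\hat A\hat B)=2\langle A,B\rangle$. The matrices $\hat Z,\hat X$ have a common orthonormal eigenbasis $\{\xi_i\}$, with eigenvalue pairs $(z_i,x_i)$ as in (i), each singular value pair occurring with both signs. Define $\xi_j',z_j',x_j'$ in the same way. Give $(z_i,x_i,z_j',x_j')$ the mass $\frac12\langle\xi_i,\xi_j'\rangle^2$. All row and column sums of these masses equal $\frac12$, and expanding the traces gives (ii). □

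For a thresholding pair $(Z',X')$ and any $X$, define

$$B(X;Z',X')=\tau g(X)+\tfrac12\|X-Z'\|^2-\tau g(X')-\tfrac12\|X'-Z'\|^2\ \ge0 .$$

The analysis in [18] uses only $B\ge0$. We need stronger estimates.

**Lemma 2.3** *Let $(Z',X')$ be a thresholding pair and $B=B(X;Z',X')$. For $K\ge2$ put $\varepsilon_K=(m+n)c_p(2/K)^{1-p}$.*

*(i) If $(Z,X)$ is a thresholding pair, $w\in(0,1]$, $\eta>0$ and $\kappa=\frac{w^2\eta}{4(1+\eta)}$, then*

$$B+\kappa J^2(\operatorname{rank}X'-\operatorname{rank}X)\ge\kappa\|X'-X\|^2-\tfrac\eta2\|Z'-Z-w(X'-X)\|^2 .$$

*(ii) If $X,X'\in\mathcal G_K$, then $B\ge(\frac12-\varepsilon_K)\|X'-X\|^2$.*

*(iii) If $X\in\mathcal G_K$, then $\langle Z'-X',X'-X\rangle\ge-\varepsilon_K(J^2+\|X'-X\|^2)$.*

*Proof* We prove scalar inequalities and integrate them by Lemma 2.2, taking $Z=X$ in (ii) and (iii).

(i) Let $h$ be a selection of the map with graph $\Gamma$. It is almost everywhere the derivative of the convex function $t\mapsto\max_y(ty-y^2/2-\tau|y|^p)$. Hence

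$$B=\int_z^{z'}(h(t)-x)\,dt .$$

Note that $\kappa<1/4$. The case $x=x'=0$ is trivial. Up to a common change of sign, four cases remain.

If $x,x'>0$, substituting $y=h(t)$ and using (2.1) gives $B\ge(x'-x)^2/4$.

If $x<0<x'$, the same substitution gives

$$B\ge\tfrac12\big[\tfrac12(x'-x)^2-2J|x|\big]+2c_pJ|x|\ge(x'-x)^2/4 .$$

If $x=0<x'$, it gives $B\ge(x'^2-J^2)/4$, so $B+\kappa J^2\ge\kappa x'^2$.

If $x>0=x'$, put $e=\min\{z-z',x\}$. For $t\in(z',z)$ we have $x-h(t)\ge\min\{z-t,x\}$, so $B\ge e^2/2$. Also $|z-z'-wx|\ge|e-wx|$, because $w\le1$. Therefore

$$B+\tfrac\eta2(z-z'-wx)^2\ge\tfrac12e^2+\tfrac\eta2(e-wx)^2\ge2\kappa x^2\ge\kappa x^2+\kappa J^2 .$$

(ii) We have $B-\frac12(x'-x)^2=\tau|x|^p-\tau|x'|^p+(z'-x')(x'-x)$. If $xx'>0$, Taylor's formula bounds this below by $-\frac p4K^{p-2}(x'-x)^2$. If $xx'\le0$ and $x\neq x'$, then $|x'-x|\ge\max\{|x'|,KJ\}$, and the expression is at least $-2c_pJ|x'-x|\ge-\frac{2c_p}K(x'-x)^2$.

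(iii) If $x=0$, then $(z'-x')x'\ge0$. Let $|x|\ge KJ$. If $|x'|\le KJ/2$, then $|z'-x'|\le c_pJ\le\frac{2c_p}K|x'-x|$. Otherwise $|z'-x'|\le c_p(2/K)^{1-p}J$ by (2.1). In all cases

$$(z'-x')(x'-x)\ge-c_p(2/K)^{1-p}\big(J^2+(x'-x)^2\big).\qquad\square$$

A function $f$ has the *KŁ property* at $\bar X$ if

$$\psi'(f(X)-f(\bar X))\operatorname{dist}(0,\partial f(X))\ge1$$

for all $X$ near $\bar X$ with $0<f(X)-f(\bar X)<a$. Here $a>0$, and $\psi$ is continuous and concave on $[0,a)$ and $C^1$ on $(0,a)$, with $\psi(0)=0$ and $\psi'>0$. The *exponent* is $\vartheta\in[0,1)$ if one can take $\psi(t)=ct^{1-\vartheta}$. A KŁ function has this property at every point of $\operatorname{dom}\partial f$.

On a compact set where a KŁ function is constant, one $\psi$ works in a neighborhood of the whole set [6, Lemma 6]. Closed functions definable in an o-minimal structure are KŁ functions [3]. This includes $f_\lambda$ for the loss (1.2) and every $p\in(0,1)$.

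## 3 FPe algorithm on larger parameter ranges and its convergence analysis

### 3.1 Scheme and basic estimates

Put $F=\mu f_\lambda$ and $G=\mu\nabla\theta$. From arbitrary $X^{-1},X^0$, the algorithm forms $Y^k$ as in (1.3) and $Z^k=Y^k-G(Y^k)$. It then selects any $X^{k+1}$ for which $(Z^k,X^{k+1})$ is a thresholding pair. We write

$$D^k=X^k-X^{k-1},\qquad A^k=X^{k+1}-Y^k=D^{k+1}-\beta_kD^k,$$

$$S^{k+1}=Z^k-X^{k+1}=-A^k-G(Y^k),\qquad B_k=B(X^k;Z^k,X^{k+1}).$$

For $k\ge1$, the nonzero singular values of $X^k$ are at least $J$, and

$$S^k\in\partial(\tau g)(X^k),\qquad\|S^k\|\le\sqrt\nu\,c_pJ. \tag{3.1}$$

For the loss (1.2) put $W=I-\mu\mathcal A^*\mathcal A$. Its eigenvalues lie in $[1-s,1]$.

**Lemma 3.1** *Let $P^k=G(Y^k)-G(X^k)$ and $Q^k=G(X^{k+1})-G(Y^k)-sA^k$. Then*

$$F(X^{k+1})-F(X^k)\le-B_k+\frac{\beta_k^2}2\|D^k\|^2-\frac{1-s}2\|A^k\|^2-\frac{\|P^k\|^2+\|Q^k\|^2}{2s}. \tag{3.2}$$

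*For the loss (1.2),*

$$F(X^{k+1})-F(X^k)=-B_k-\tfrac12\langle D^{k+1},WD^{k+1}\rangle+\beta_k\langle D^{k+1},WD^k\rangle. \tag{3.3}$$

*Proof* Let $\mathcal D(X)=\mu\theta(X)-\mu\theta(Y^k)-\langle G(Y^k),X-Y^k\rangle$. The definition of $B_k$ gives

$$F(X^{k+1})-F(X^k)=-B_k+\tfrac12\beta_k^2\|D^k\|^2-\tfrac12\|A^k\|^2+\mathcal D(X^{k+1})-\mathcal D(X^k).$$

A convex function $\phi$ with $s$-Lipschitz gradient satisfies

$$\phi(X)-\phi(Y)-\langle\nabla\phi(Y),X-Y\rangle\ge\|\nabla\phi(X)-\nabla\phi(Y)\|^2/(2s).$$

Applied to $\mu\theta$ and to $\frac s2\|\cdot\|^2-\mu\theta$, this yields $\mathcal D(X^k)\ge\|P^k\|^2/(2s)$ and $\mathcal D(X^{k+1})\le\frac s2\|A^k\|^2-\|Q^k\|^2/(2s)$. This proves (3.2). For (1.2), substitute $\mathcal D(X)=\frac12\langle X-Y^k,(I-W)(X-Y^k)\rangle$. □

### 3.2 Whole sequence convergence and convergence rate

Both of our theorems assert the following conclusions.

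**(C1)** The sequence $\{X^k\}$ is bounded and $\sum_k\|D^k\|^2<\infty$. Every accumulation point satisfies $X^*\in H_\tau(X^*-G(X^*))$, and $\operatorname{rank}X^k=\operatorname{rank}X^*$ for all large $k$.

**(C2)** If $f_\lambda$ is a KŁ function, then $\sum_k\|D^k\|<\infty$, so $X^k$ converges to such a point $X^*$.

**(C3)** If in addition $f_\lambda$ has exponent $\vartheta$ at $X^*$, then the convergence is R-linear for $\vartheta\le\frac12$, and $\|X^k-X^*\|=O(k^{-(1-\vartheta)/(2\vartheta-1)})$ for $\vartheta>\frac12$.

A point as in (C1) minimizes $\langle\nabla\theta(X^*),X\rangle+\frac1{2\mu}\|X-X^*\|^2+\lambda g(X)$, and it remains a minimizer when $\mu$ is decreased. It is therefore both a critical point and a global stationary point in the sense of [18].

The KŁ hypothesis in [18] concerns $\Phi_\rho(X,Y)=f_\lambda(X)+\rho\|X-Y\|^2$. Taking $Y=X$ shows that it implies ours, with the same exponent. The finite termination case of [18, Theorem 3.7] is empty: letting $Y\to X^*$ in $\Phi_\rho(X^*,Y)$ shows that $\Phi_\rho$ cannot have exponent $0$ at $(X^*,X^*)$.

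The following lemma is a version of the standard KŁ argument [2, 6, 18].

**Lemma 3.2** *Let $\{X^k\}$ be bounded, $\beta_k\in[0,1]$ and $\Delta_k=\|D^k\|+\|D^{k-1}\|$. Suppose there are $c,C>0$ and numbers $V_k$ such that, for all large $k$,*

$$|V_k-F(X^k)|\le C\Delta_k^2,\qquad V_k-V_{k+1}\ge c\|D^k\|^2 .$$

*Then (C1)-(C3) hold.*

*Proof* The sequence $V_k$ is bounded below, so it converges to some $F^*$ and $\sum\|D^k\|^2<\infty$. Closedness of the graph of $H_\tau$ gives the fixed point inclusion. Singular values are 1-Lipschitz and the nonzero ones are at least $J$, which gives the rank statement. Also $F=F^*$ on the compact set of accumulation points.

By (3.1), $\operatorname{dist}(0,\partial F(X^k))\le\|S^k+G(X^k)\|\le(1+s)\Delta_k$. Let $v_k=V_k-F^*$. We may assume $v_k>0$ for all large $k$, since otherwise $X^k$ is eventually constant.

Let $\psi$ be a uniform KŁ function for $F$ on the accumulation set, and let $k$ be large. If $F(X^k)-F^*\ge v_k/2$, then $(1+s)\psi'(v_k/2)\Delta_k\ge1$. Otherwise $v_k\le2C\Delta_k^2$. In both cases $\varphi'(v_k)\Delta_k\ge1$, where

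$$\varphi(t)=2(1+s)\psi(t/2)+2\sqrt{2Ct}.$$

By concavity, $c\|D^k\|^2\le(\varphi(v_k)-\varphi(v_{k+1}))\Delta_k$. Hence $\|D^k\|\le c^{-1}(\varphi(v_k)-\varphi(v_{k+1}))+\Delta_k/4$. Summation yields

$$\ell_k:=\sum_{j\ge k}\|D^j\|\le\frac2c\varphi(v_k)+\frac12\|D^{k-1}\|,$$

which proves (C2).

For (C3), repeat the argument with the power function $\psi$ at $X^*$, and put $\bar\vartheta=\max\{\vartheta,\frac12\}$. Then $v_k^{\bar\vartheta}=O(\Delta_k)$ and $\varphi(v_k)=O(v_k^{1-\bar\vartheta})$. So, for some $C'$ and all large $k$,

$$\ell_{k+1}^{\,\bar\vartheta/(1-\bar\vartheta)}\le C'(\ell_{k-1}-\ell_{k+1}).$$

For $\bar\vartheta=\frac12$ this gives geometric decay. Otherwise we use that a sequence $a_j\downarrow0$ with $a_j^q\le C'(a_{j-1}-a_j)$ and $q>1$ is $O(j^{-1/(q-1)})$ [2, proof of Theorem 2]. Apply this to $a_j=\ell_{2j}$, and note that $\|X^k-X^*\|\le\ell_{k+1}$. □

### 3.3 Convergence with larger extrapolation coefficients

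**Theorem 3.3** (Larger extrapolation) *Let $\lambda>0$, $0<\mu L<1$, $\omega=\sqrt{1-\mu L}$ and $\beta_k\in[0,\bar\beta]$. Suppose that either*

*(a) $(1+\omega)\bar\beta^2-\omega\bar\beta<\dfrac{\omega^3}{4+20\omega}$, or*

*(b) $\theta$ has the form (1.2) and $\bar\beta<\frac12$.*

*Then (C1)-(C3) hold for all initial points.*

*Proof* (a) Put $\gamma=\omega/(1+\omega)$ and $E^k=\omega A^k-\beta_kD^k$. Expanding with $D^{k+1}=A^k+\beta_kD^k$ gives

$$\omega^2\|A^k\|^2-\beta_k^2\|D^k\|^2=\gamma\|E^k\|^2+(1+\omega)\big(\gamma^2\|D^{k+1}\|^2-\beta_k^2\|D^k\|^2\big). \tag{3.4}$$

For $k\ge1$ we have

$$Z^k-Z^{k-1}=\beta_kD^k+\omega^2A^{k-1}-P^k-Q^{k-1},\qquad\omega A^{k-1}=\gamma(D^k+E^{k-1}).$$

Therefore

$$\Xi^k:=Z^k-Z^{k-1}-\omega D^{k+1}=-E^k+\omega\gamma E^{k-1}+\omega(\gamma-\beta_k)D^k-P^k-Q^{k-1}.$$

Let $\alpha=\omega\gamma^2/(1+\omega\gamma)\in(0,\gamma)$ and $\eta=\omega/(1+4\omega)$. Then

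$$\frac1{\gamma-\alpha}+\frac{\omega^2\gamma^2}\alpha+\frac{\omega^2}{1+\omega}+2s=\frac1\omega+3+2\omega-\omega^2\le\frac1\eta .$$

The weighted Cauchy-Schwarz inequality now gives

$$\eta\|\Xi^k\|^2\le(\gamma-\alpha)\|E^k\|^2+\alpha\|E^{k-1}\|^2+(1+\omega)(\gamma-\beta_k)^2\|D^k\|^2+\frac{\|P^k\|^2+\|Q^{k-1}\|^2}s. \tag{3.5}$$

Lemma 2.3(i), with $w=\omega$ and this $\eta$, has $\kappa=\omega^3/(4+20\omega)$ and reads

$$-B_k\le\kappa J^2(\operatorname{rank}X^{k+1}-\operatorname{rank}X^k)-\kappa\|D^{k+1}\|^2+\tfrac\eta2\|\Xi^k\|^2. \tag{3.6}$$

Define

$$V_k=F(X^k)-\kappa J^2\operatorname{rank}X^k+\frac\alpha2\|E^{k-1}\|^2+\frac{\|Q^{k-1}\|^2}{2s}+\Big(\frac{(1+\omega)\gamma^2}2+\kappa\Big)\|D^k\|^2 .$$

Inserting (3.4)-(3.6) into (3.2), we obtain

$$V_k-V_{k+1}\ge\big[\kappa+\omega\beta_k-(1+\omega)\beta_k^2\big]\|D^k\|^2 .$$

The bracket is concave in $\beta_k$ and positive at $0$ and at $\bar\beta$, so it has a positive lower bound. Since $V_k\ge F(X^k)-\kappa\nu J^2$ and $F$ is coercive, $\{X^k\}$ is bounded and $D^k\to0$. Hence the rank is eventually equal to a constant $r$. Both $\|E^{k-1}\|$ and $\|Q^{k-1}\|$ are $O(\Delta_k)$, so Lemma 3.2 applies to $V_k+\kappa J^2r$.

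(b) Here $W\succeq(1-s)I$. Put $V_k=F(X^k)+\frac{1-\bar\beta}2\langle D^k,WD^k\rangle$. By (3.3), $B_k\ge0$ and the Cauchy-Schwarz inequality for $W$,

$$V_k-V_{k+1}\ge\tfrac12(1-2\bar\beta)(1-s)\|D^k\|^2 .$$

Coercivity gives boundedness, and Lemma 3.2 applies. □

**Remark 3.4** Condition (1.4) makes the left side of (a) nonpositive, so (a) is strictly weaker. It admits some $\bar\beta>1/2$ whenever $\mu L\le1/5$, and its limit as $\mu L\to0$ is $(3+2\sqrt3)/12\approx0.5387$.

The gain is modest, but no argument valid for all nonconvex penalties can pass $1/2$. Indeed, take $\theta=0$ on $\mathbb C$, and let the penalty be the indicator function of the $N$th roots of unity. Put $\phi=2\pi/N$. For fixed $\beta\in(\frac12,1)$ and large $N$, the argument of $1+\beta-\beta e^{-i\phi}$ lies in $(\phi/2,3\phi/2)$. So $x^k=e^{ik\phi}$ is a cycle of the iteration. Cycles of this type were used for the heavy ball method in [8].

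### 3.4 Convergence with long steps

Let $\mathcal S=\operatorname{Argmin}\theta$.

**Definition 3.5** *The loss $\theta$ is rank-regular if $\mathcal S\neq\varnothing$ and, for each $\varrho>0$, there are $\Lambda,\delta>0$ with the following property. Whenever $\|X\|\le\varrho$ and $\|\nabla\theta(X)\|\le\delta$, some $R\in\mathcal S$ satisfies*

$$\operatorname{rank}R\le\operatorname{rank}X,\qquad\|X-R\|\le\Lambda\|\nabla\theta(X)\|.$$

This is a Lipschitz error bound for rank constrained sets, of the kind studied in [5, 14]. It involves neither $p$ nor $\lambda$. We rescale $\Lambda$ and $\delta$ so that it holds with $G$ in place of $\nabla\theta$.

In this subsection $\beta_k\equiv\beta\in[0,\frac13)$, and one of the following conditions holds:

$$0<\mu L<\frac{2(1-3\beta)}{(1-\beta)^2}, \tag{3.7}$$

$$\theta\text{ has the form (1.2) and }\quad0<\mu L<\frac{2(1+\beta)}{1+2\beta}. \tag{3.8}$$

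Both imply $s<2$. *All constants in this subsection are independent of $\lambda$.*

We first show that descent holds while the nonzero singular values are large compared with the jump $J$. We then show that the iterates eventually stay in this situation.

**Lemma 3.6** *There are $K_0\ge2$, $c>0$ and a quadratic form $q$ with $0\le q(D)\le\|D\|^2$ such that $V_k=F(X^k)+q(D^k)$ satisfies $V_k-V_{k+1}\ge c\|D^k\|^2$ whenever $X^k,X^{k+1}\in\mathcal G_{K_0}$.*

*Proof* Under (3.7) we have $s<2/(1+\beta)$. With $v=\max\{s-1,0\}$, this gives $\beta^2+v(1+\beta)^2<1$. Combine (3.2), Lemma 2.3(ii) and the bound $\|A^k\|^2\le(1+\beta)(\|D^{k+1}\|^2+\beta\|D^k\|^2)$ to get

$$2\big(F(X^{k+1})-F(X^k)\big)\le-\big(1-2\varepsilon_{K_0}-v(1+\beta)\big)\|D^{k+1}\|^2+\big(\beta^2+v\beta(1+\beta)\big)\|D^k\|^2 .$$

Take $K_0$ large and $q(D)=\frac12(1-2\varepsilon_{K_0}-v(1+\beta))\|D\|^2$.

Under (3.8), the minimum of $\frac12(1+w)-\beta|w|$ over $w\in[1-s,1]$ is positive. Call it $2c$, and choose $K_0$ with $\varepsilon_{K_0}\le c$. Put $q(D)=\frac\beta2\langle D,|W|D\rangle+c\|D\|^2$. The claim follows from (3.3), Lemma 2.3(ii) and

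$$2\langle D^{k+1},WD^k\rangle\le\langle D^{k+1},|W|D^{k+1}\rangle+\langle D^k,|W|D^k\rangle.\qquad\square$$

For $R\in\mathcal S$ put

$$d_k(R)^2=\|X^k-R\|^2+\|X^{k-1}-R\|^2,\qquad T_k^2=\|D^{k+1}\|^2+\|D^k\|^2+\|G(Y^k)\|^2 .$$

The next lemma adapts the energy of Alvarez and Attouch [1] and Lorenz and Pock [10].

**Lemma 3.7** *There are $0<c\le C$ and a quadratic form $\Psi$ such that, for every $R\in\mathcal S$, the numbers $\Psi_k=\Psi(X^k-R,X^{k-1}-R)$ satisfy*

$$c\,d_k(R)^2\le\Psi_k\le C\,d_k(R)^2,\qquad\Psi_{k+1}+cT_k^2\le\Psi_k-2\langle S^{k+1},X^{k+1}-R\rangle. \tag{3.9}$$

*Proof* Let $t\in(0,1]$ satisfy $t(1-\beta)^2>\beta(1+\beta)$. Choose $\rho$ with

$$\beta(1+\beta)+t\beta(1-\beta)<\rho<t(1-\beta).$$

Then $\rho>\beta/(1-\beta)$, so $\Psi^t(u,u_-)=\|u\|^2-\beta\|u_-\|^2+\rho\|u-u_-\|^2$ is positive definite. For $y=u+\beta(u-u_-)$ we have

$$\|y\|^2=(1+\beta)\|u\|^2-\beta\|u_-\|^2+\beta(1+\beta)\|u-u_-\|^2,$$

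$$\|u_+-y\|^2\ge(1-\beta)\|u_+-u\|^2-\beta(1-\beta)\|u-u_-\|^2 .$$

Hence, for some $c'>0$,

$$\|u_+\|^2-\|y\|^2+t\|u_+-y\|^2\ge\Psi^t(u_+,u)-\Psi^t(u,u_-)+c'\big(\|u_+-u\|^2+\|u-u_-\|^2\big). \tag{3.10}$$

Now take $(u_+,u,u_-)=(X^{k+1}-R,X^k-R,X^{k-1}-R)$.

Under (3.7), choose $s'>s$ that still satisfies (3.7). Then $t=1-s'/2$ is admissible. Cocoercivity gives $\langle G(Y^k),y\rangle\ge\|G(Y^k)\|^2/s$. With Young's inequality, this yields

$$\begin{aligned}\|u_+\|^2-\|y\|^2+\|A^k\|^2&=-2\langle G(Y^k),y+A^k\rangle-2\langle S^{k+1},u_+\rangle\\&\le-\Big(\frac2s-\frac2{s'}\Big)\|G(Y^k)\|^2+\frac{s'}2\|A^k\|^2-2\langle S^{k+1},u_+\rangle .\end{aligned}$$

Together with (3.10), this proves (3.9) with $\Psi=\Psi^t$.

Under (3.8), we have $-S^{k+1}=u_+-Wy$ and $G(Y^k)=(I-W)y$. We work in one coordinate of an orthonormal eigenbasis of $W$, with eigenvalue $w$.

If $w>0$, then

$$2u_+(u_+-wy)=2(1-w)u_+^2+w\big(u_+^2-y^2+(u_+-y)^2\big).$$

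Since $\beta<\frac13$, (3.10) applies with $t=1$, and we use the form $w\Psi^1$. The nonnegative terms left over also control $(1-w)^2y^2$, because $|y|\le|u_+|+|u_+-u|+|u-u_-|$.

If $w=-v\le0$, then $\epsilon=\frac23(1-v(1+2\beta))$ is positive by (3.8). We use the form $\Psi^w(u,u_-)=(v(1+2\beta)+2\epsilon)u^2+(v\beta+\epsilon)u_-^2$. Young's inequality gives

$$2u_+(u_++vy)\ge\Psi^w(u_+,u)-\Psi^w(u,u_-)+\epsilon(u_+^2+u^2+u_-^2).$$

Summing over the finitely many coordinates proves (3.9). □

Fix $C_1=\sqrt{2C/c}$, with $c,C$ from Lemma 3.7.

**Lemma 3.8** *For every integer $N\ge1$ and every $a>0$ there are numbers $a_N>0$ and $K(a,N)\ge2$, with $a_N$ independent of $a$, for which the following holds. Let $R\in\mathcal S$ and $d_k(R)\le aJ$. Suppose that $a\ge a_N$ or $R\in\mathcal G_{K(a,N)}$. Then $d_j(R)\le C_1aJ$ for $k\le j\le k+N$, and some $l\in\{k+1,\dots,k+N\}$ satisfies*

$$\|D^l\|+\|G(X^l)\|+\|S^l\|\le\frac{9C_1aJ}{\sqrt N}. \tag{3.11}$$

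*Proof* For all $j$ we have

$$-2\langle S^{j+1},X^{j+1}-R\rangle\le\epsilon\big(a^2J^2+\|X^{j+1}-R\|^2\big).$$

By (3.1) this holds with $\epsilon=\sqrt\nu c_p/a$. If $R\in\mathcal G_K$, then by Lemma 2.3(iii) it holds with $\epsilon=2\varepsilon_K\max\{1,a^{-2}\}$. So in either case we can arrange that

$$\epsilon<c,\qquad(1-\epsilon/c)^{-N}(C+N\epsilon)\le2C,\qquad N\epsilon(1+2C/c)\le C .$$

By (3.9), $(1-\epsilon/c)\Psi_{j+1}\le\Psi_j+\epsilon a^2J^2$. Hence $\Psi_j\le2Ca^2J^2$ for $k\le j\le k+N$, which gives the first claim.

Summing (3.9) gives $c\sum_{j=k}^{k+N-1}T_j^2\le2Ca^2J^2$. Thus $T_j\le C_1aJ/\sqrt N$ for some $j$. For $l=j+1$ we have $\|D^l\|\le T_j$ and $\|A^j\|\le2T_j$. Therefore $\|S^l\|\le3T_j$ and $\|G(X^l)\|\le5T_j$. □

**Theorem 3.9** (Long steps) *Let $\theta$ be rank-regular, let $\beta_k\equiv\beta\in[0,\frac13)$, and assume (3.7) or (3.8). For every $\varrho>0$ there is $\lambda_0>0$ such that (C1)-(C3) hold whenever $0<\lambda\le\lambda_0$ and $\|X^{-1}\|,\|X^0\|\le\varrho$.*

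*Proof* It suffices to show that, if $J$ is small enough,

$$X^k\in\mathcal G_{K_0}\quad\text{for all large }k. \tag{3.12}$$

Indeed, Lemma 3.6 and coercivity then give boundedness, and Lemma 3.2 applies.

We use the following consequence of Definition 3.5. Let $\Lambda,\delta$ be the constants for a ball containing $X^l$. If $\|D^l\|+\|G(X^l)\|\le e\le\delta$, then some $R\in\mathcal S$ satisfies

$$\operatorname{rank}R\le\operatorname{rank}X^l,\qquad d_l(R)\le(1+2\Lambda)e. \tag{3.13}$$

*Step 1: the iterates come within $O(J)$ of a fixed bounded part of $\mathcal S$.*

Fix $R_0\in\mathcal S$. Put $e_i=2^{1-i}(\varrho+\|R_0\|)$ and $\varrho_0=\|R_0\|+2(C_1+1)e_0$. Let $\Lambda,\delta$ be the constants for the radius $\varrho_0$. Choose $N$ with

$$9C_1e_0/\sqrt N\le\delta,\qquad9C_1(1+2\Lambda)/\sqrt N\le\tfrac12 .$$

Starting from $k_0=0$, we construct indices $k_i$ and points $R_i\in\mathcal S$ with

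$$d_{k_i}(R_i)\le e_i,\qquad\|R_i\|\le\|R_0\|+(C_1+1)\sum_{j<i}e_j .$$

While $e_i\ge a_NJ$, apply Lemma 3.8 with $a=e_i/J$ and let $k_{i+1}=l$. Then $\|X^l-R_i\|\le C_1e_i$, so $\|X^l\|\le\varrho_0$. Now (3.11) and (3.13) supply $R_{i+1}$ with both properties. At the first $i$ with $e_i<a_NJ$ we have $d_{k_i}(R_i)\le a_NJ$ and $\|R_i\|\le\varrho_0$. Neither $a_N$ nor $\varrho_0$ depends on $\lambda$.

*Step 2: induction on the rank.* We prove the following statement for $r=0,\dots,\nu$.

$(\mathrm P_r)$ For all $a,\varrho'>0$ there is $J_0>0$ such that (3.12) holds whenever $J\le J_0$ and $d_k(R)\le aJ$ for some $k\ge0$ and some $R\in\mathcal S$ with $\operatorname{rank}R\le r$ and $\|R\|\le\varrho'$.

Step 1 and $(\mathrm P_\nu)$ together prove the theorem.

Fix $r$, and assume $(\mathrm P_{r-1})$ if $r\ge1$. Put $a_0=1/(2C_1)$. We may suppose $a\ge a_0$. Let

$$\varrho_1=\big(\nu(\varrho'+1)^p+2\big)^{1/p},$$

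and let $\Lambda,\delta$ now be the constants for the radius $\varrho_1+1$. Choose $N$ so that $\eta=9C_1a/\sqrt N$ satisfies

$$(1+2\Lambda)\eta\le a_0,\qquad\eta<(c_p-1)(C_1a)^{p-1}. \tag{3.14}$$

Put $K=\max\{K(a,N),K(a_0,N),K_0+1\}$. Let $J$ be so small that $J$, $C_1aJ$ and $2\Lambda KJ$ are at most $1$, and that $\eta J$ and $2KJ$ are at most $\delta$.

Start from $(k_0,R_0)=(k,R)$. As long as $R_i\in\mathcal G_K$, we construct $k_{i+1}>k_i$ and $R_{i+1}\in\mathcal S$ with

$$\operatorname{rank}R_{i+1}\le r,\qquad d_{k_{i+1}}(R_{i+1})\le a_0J,\qquad\|R_{i+1}\|\le\varrho_1+1. \tag{3.15}$$

Apply Lemma 3.8 at $(k_i,R_i)$, with $a$ if $i=0$ and with $a_0$ if $i\ge1$. Let $k_{i+1}=l$. The left side of (3.11) is then at most $\eta J$.

We first check that $\operatorname{rank}X^l\le r$. Otherwise $X^l$ has a nonzero singular value not exceeding $\|X^l-R_i\|\le C_1aJ$. Then (2.1) gives $\|S^l\|\ge(c_p-1)(C_1a)^{p-1}J$, contrary to (3.14).

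We next check that $\|X^l\|\le\varrho_1$. For $i=0$ we have $\|X^l\|\le\varrho'+1$. For $i\ge1$, each $X^j$ with $k_i\le j\le k_{i+1}$ is within $J/2$ of $R_i\in\mathcal G_K$. Each of its singular values is therefore either at most $J/2$, hence zero, or at least $(K-\frac12)J$. Thus

$$X^j\in\mathcal G_{K_0}\qquad(k_1\le j\le k_{i+1}). \tag{3.16}$$

By Lemma 3.6 and $d_{k_1}(R_1)\le J/2$,

$$F(X^l)\le V_{k_1}\le\mu\min\theta+J^2+\tau\nu(\varrho'+1)^p .$$

Since $J^2/\tau=2(1-p)J^p\le2$, we get $\|X^l\|\le g(X^l)^{1/p}\le\varrho_1$.

Now (3.13) and (3.14) supply $R_{i+1}$ satisfying (3.15).

If the construction never stops, (3.16) gives (3.12). This is always the case for $r=0$, since $0\in\mathcal G_K$.

Otherwise some $R_i$ has a nonzero singular value below $KJ$. Deleting it gives a matrix $\tilde R$ with

$$\operatorname{rank}\tilde R\le r-1,\qquad\|\tilde R\|\le\varrho_1+1,\qquad\|G(\tilde R)\|\le2KJ .$$

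By rank-regularity there is $R'\in\mathcal S$ of rank at most $r-1$ with $\|R'-\tilde R\|\le2\Lambda KJ$. Consequently

$$\|R'\|\le\varrho_1+2,\qquad d_{k_i}(R')\le\big(a+2(1+2\Lambda)K\big)J .$$

The constants here depend neither on $\lambda$ nor on $i$. So $(\mathrm P_{r-1})$ gives (3.12) for all sufficiently small $J$. □

### 3.5 Rank-regular losses and continuation

**Proposition 3.10** *The loss $\theta$ is rank-regular in each of the following cases:*

*(i) $\theta$ is strongly convex;*

*(ii) $\theta$ has the form (1.2), $\mathcal A$ is arbitrary, and $b$ lies outside a null set depending only on $\mathcal A$;*

*(iii) $\theta$ has the form (1.2) with $b=\mathcal A(M)$, $M$ is arbitrary, and $\mathcal A$ lies outside a null set depending only on $M$.*

*Proof* By compactness, it suffices to prove the error bound near each $\bar X\in\mathcal S$.

(i) Take $R=\bar X$, and use strong convexity and the lower semicontinuity of the rank.

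For (ii) and (iii) we use a consequence of the implicit function theorem. Let $\Phi(\xi,E)$ be smooth, with $\Phi(0,\bar E)=0$ and $\partial_\xi\Phi(0,\bar E)$ onto. Then for $E$ near $\bar E$, the equation $\Phi(\xi,E)=0$ has a solution with $\|\xi\|=O(\|\Phi(0,E)\|)$. We also use that $\|\mathcal A(X)-b\|=O(\|\nabla\theta(X)\|)$ when $b$ is in the range of $\mathcal A$.

(ii) The case $\mathcal A=0$ is trivial. After projecting $b$ onto the range, we may assume that $\mathcal A$ is onto. Let $\mathcal M_r$ be the manifold of matrices of rank $r$. By Sard's theorem, almost every $b$ is a regular value of every restriction $\mathcal A|_{\mathcal M_r}$. The tangent space at $\bar X\in\mathcal M_r$ consists of the matrices $U\bar X+\bar XV$. So the principle above applies to

$$\Phi((U,V),X)=\mathcal A\big((I+U)X(I+V)\big)-b,$$

and $R=(I+U)X(I+V)$ has the required properties.

(iii) For a submanifold $\mathcal N$ of $\mathbb R^{m\times n}\setminus\{0\}$, the map $(\mathcal A,E)\mapsto\mathcal A(E)$, $E\in\mathcal N$, is a submersion. By parametric transversality, $0$ is a regular value of $\mathcal A|_{\mathcal N}$ for almost every $\mathcal A$. Taking $\mathcal N=(\mathcal M_r-M)\setminus\{0\}$, we can treat every $\bar X\ne M$ as in (ii).

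For $\bar X=M$, choose orthonormal bases in which $M=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible. In block notation, the map

$$\Pi(E)=M+E+\operatorname{diag}\big(0,\ E_{21}(\Sigma+E_{11})^{-1}E_{12}\big)$$

is a local diffeomorphism at $0$, and $\operatorname{rank}\Pi(E)=\operatorname{rank}M+\operatorname{rank}E_{22}$. The map $\Phi_t(E)=t^{-1}\mathcal A(\Pi(tE)-M)$ extends smoothly to $t=0$, with $\Phi_0=\mathcal A$. For almost every $\mathcal A$, zero is also a regular value of $\mathcal A$ on each manifold $\mathcal N_j=\{E\ne0:\operatorname{rank}E_{22}=j\}$.

Write $X=\Pi(tE)$ with $\|E\|=1$ and $t>0$. By compactness of the sphere, it suffices to consider $(t,E)$ near a point $(0,\bar E)$. If $\mathcal A(\bar E)\ne0$, take $R=M$.

Otherwise, for $\xi=(T,U,V)$ with $T_{22}=0$, form $E(\xi)$ from $E+T$ by replacing $E_{22}$ with $(I+U)E_{22}(I+V)$. These variations span the tangent space at $\bar E$ of the manifold $\mathcal N_j$ containing $\bar E$. So $\Phi_t(E(\xi))=0$ has a solution with $\|\xi\|=O(\|\Phi_t(E)\|)$. Then $R=\Pi(tE(\xi))$ lies in $\mathcal S$, has rank at most $\operatorname{rank}X$, and satisfies $\|R-X\|=O(t\|\xi\|)=O(\|\mathcal A(X)-b\|)$. □

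In cases (ii) and (iii) the KŁ property is automatic. Thus, under (3.8) with $\beta<1/3$, the whole sequence converges for all sufficiently small $\lambda$, with no restricted isometry assumption.

**Remark 3.11** Theorem 3.9 also covers continuation with exact SVDs. Suppose $\lambda$ decreases by a fixed ratio from a fixed initial value down to $\lambda_{\rm final}$. Suppose also that each stage before the last has at most a fixed number of iterations, and that the last two iterates are carried from stage to stage.

By (3.1) and (3.9), $\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}+C'J_k$, where $J_k$ is the jump at iteration $k$. The sum of the $J_k$ before the last stage is bounded independently of $\lambda_{\rm final}$. So the last stage starts in a fixed ball, and the theorem applies when $\lambda_{\rm final}$ is small.

The pair $(\mu L,\beta)=(1.9,0.01)$ used in [18] satisfies both (3.7) and (3.8). We do not claim that the value of $\lambda_{\rm final}$ used there is below $\lambda_0$. Also, Proposition 3.10 covers matrix completion with continuously distributed noise, but not every noiseless completion problem.

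## 4 Sharpness of the long step theorem

**Proposition 4.1** (The threshold is sharp) *Let $\theta$ have the form (1.2) with $L=\|\mathcal A\|^2>0$. Let $\beta_k\equiv\beta\ge0$ and $\mu L>2(1+\beta)/(1+2\beta)$. For every $X^{-1}=X^0$ outside a fixed hyperplane, the iterates are unbounded for all sufficiently small $\lambda$.*

*Proof* Take $R\in\mathcal S$ and a unit eigenvector $U$ of $\mathcal A^*\mathcal A$ for the eigenvalue $L$. Put $x_k=\langle U,X^k-R\rangle$ and $v=s-1$. Then

$$x_{k+1}=-v(1+\beta)x_k+v\beta x_{k-1}-\langle U,S^{k+1}\rangle .$$

Since $v(1+2\beta)>1$, the polynomial $\zeta^2+v(1+\beta)\zeta-v\beta$ has roots $\zeta_1<-1$ and $\zeta_2\in[0,1)$. By (3.1), $y_k=x_k-\zeta_2x_{k-1}$ satisfies

$$|y_{k+1}|\ge|\zeta_1||y_k|-\sqrt\nu c_pJ .$$

So $|y_k|\to\infty$ once $(1-\zeta_2)|x_0|>\sqrt\nu c_pJ/(|\zeta_1|-1)$. If $x_0\ne0$, this holds for all small $\lambda$. □

**Proposition 4.2** (Small $\lambda$ is needed) *For every $\lambda>0$ and $\mu>1$ there is a strongly convex least squares loss with $L=1$ for which no sequence generated by (1.3) with bounded $\{\beta_k\}$ converges.*

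*Proof* Let $m=n=1$ and $\theta(x)=\frac12(x-b)^2$, where $c_pJ<\mu b<(c_p+\mu-1)J$. A limit would be a fixed point. Zero is not one, because $\mu b>c_pJ$. A nonzero fixed point must satisfy $x\ge J$ and $\mu b=\mu x+\tau px^{p-1}$. By (2.1), the right side increases on $[J,\infty)$ from the value $(c_p+\mu-1)J$. So there is no fixed point. □

**Proposition 4.3** (Rank-regularity cannot be omitted) *Let $p=\frac12$, $\beta=0$ and $\mu\in(1,2)$. There is a least squares loss on $\mathbb R^{2\times2}$ with $L=1$ such that, for every sufficiently small $\lambda$, (1.3) has a cycle of period two. These cycles stay in a fixed bounded set.*

*Proof* Let $M=e_1e_1^\top$ and $N=\begin{pmatrix}-c&1\\1&0\end{pmatrix}$, with $c$ chosen below. Let $\mathcal P$ be the orthogonal projection onto $N^\perp$, and put $\theta(X)=\frac12\|\mathcal P(X-M)\|^2$. Write $\tau=\epsilon^3$, so that $J=\epsilon^2$. Let $\phi(z)=z-h(z)$, where $h$ is the scalar thresholding map for $\tau=1$. This function is smooth for $|z|\neq\frac32$.

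Consider $Z=M+\epsilon tN+\epsilon^2U$ with $U$ symmetric and $U\perp N$, and put $z=U_{22}-t^2$. The eigenvalues of $Z$ are $1+O(\epsilon)$ and $\epsilon^2(z+O(\epsilon))$. Their unit eigenvectors are $u=e_1+O(\epsilon)$ and $v=e_2-\epsilon te_1+O(\epsilon^2)$. For $|z|\ne\frac32$ it follows that

$$Z-H_\tau(Z)=\epsilon^3\big(\tfrac12+O(\epsilon)\big)uu^\top+\epsilon^2\big(\phi(z)+O(\epsilon)\big)vv^\top .$$

Hence the map $Z^k\mapsto Z^{k+1}$ takes the form

$$t^+=t+\frac{\epsilon^2}{\|N\|^2}\Big(\frac c2+2t\phi(z)+O(\epsilon)\Big),\qquad U^+=(1-\mu)\big(U-\phi(z)e_2e_2^\top\big)+O(\epsilon),$$

with remainders smooth in $(\epsilon,t,U)$. The equations for a cycle,

$$\|N\|^2\epsilon^{-2}(t^{++}-t)=0,\qquad U^{++}-U=0,$$

therefore extend smoothly to $\epsilon=0$.

At $\epsilon=0$ we look for a solution with $|z|<\frac32$, $t>0$ and $\mu t^2>\frac32$. Then $z^+=-\mu t^2$ and $h(z^+)=-x$, where $x=x(t)>1$ solves $x+\frac12x^{-1/2}=\mu t^2$. The second equation has the solution $U=(1-\mu)(t^2-x)e_2e_2^\top$, for which

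$$z=-(2-\mu)x-\tfrac12x^{-1/2}.$$

Its derivative in $U$ has the nonzero eigenvalues $-1$ and $(1-\mu)^2-1$. After eliminating $U$, the first equation becomes

$$c=\chi(t):=2t\big((2-\mu)x+x^{-1/2}\big).$$

Since $\mu>1$, we have $|z|<\frac32$ when $x$ is close to $1$. The function $\chi$ is analytic and unbounded on $t>\sqrt{3/(2\mu)}$, so we can choose such a $t$ with $\chi'(t)\ne0$. Set $c=\chi(t)$.

The implicit function theorem now gives a solution for every small $\epsilon>0$. The corresponding iterates alternate between ranks one and two, and both points of the cycle tend to $M$ as $\epsilon\to0$. □

## 5 Conclusion

We extended the convergence theorems of Zhang and Peng in two directions without modifying their iteration. For every $\mu<1/L$ and every $\lambda>0$, the admissible extrapolation range is strictly larger. For rank-regular losses, small $\lambda$ and constant $\beta<1/3$, the algorithm converges under the KŁ property on the parameter range that Lorenz and Pock obtained for convex penalties. For least squares with $L=\|\mathcal A\|^2$, almost every observation, almost every initial point and $\beta<1/3$, the value $\mu L=2(1+\beta)/(1+2\beta)$ separates convergence from divergence as $\lambda\to0$. We have not determined the optimal extrapolation bound in Theorem 3.3, an explicit $\lambda_0$, or the step size threshold for $\beta\ge1/3$.
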